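# A short proof of convergence for stochastic adaptive learning with committed players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main convergence theorem of Funai (2023). In that theorem, randomly matched players face a finite two-player game. Adaptive players average their realised and foregone payoffs with vanishing weights and use the logit choice rule. Committed players follow a logit quantal response equilibrium close to a strict Nash equilibrium. If adaptive players meet each other rarely enough and the precision of choice is high enough, their choice probabilities converge almost surely to that logit equilibrium. We observe that the theorem's bound on the matching probabilities makes the equilibrium action strictly dominant once the committed players are averaged into the payoffs. The theorem then follows from martingale convergence and two elementary lemmas, and it holds under this weaker dominance hypothesis. For deterministic weights and high precision, the same lemmas give convergence with positive probability to a point near any strict equilibrium of the averaged game, even without foregone payoff information.

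*Keywords:* Adaptive learning; committed players; quantal response equilibrium; p-dominance; stochastic approximation

*JEL classification:* C72; D83

## 1 Introduction

Learning in games often takes place in a population where a convention already exists. Some players (e.g. new employees) adjust their behaviour to their experience, while others (e.g. long-serving staff) keep to an established way of working. The learners also meet each other, so they could develop a convention of their own. This raises two questions: (i) how much contact with committed players ensures that the learners adopt the existing convention, and (ii) what mechanism makes them do so.

Funai (2023) studies the first question in a model that overlaps stochastic fictitious play (Fudenberg and Kreps, 1993) and experience-weighted attraction learning (Camerer and Ho, 1999). Adaptive players observe foregone payoffs and use the logit rule. Committed players follow a logit quantal response equilibrium (McKelvey and Palfrey, 1995; LQRE hereafter) near a strict Nash equilibrium. The main theorem, Proposition 4 of that paper, gives a bound on the probability that adaptive players meet each other. Below this bound, and at high precision, they converge to the LQRE almost surely.

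The original proof shows that the mean dynamics contract towards the equilibrium on the whole space of assessment differences. It decomposes the logit rule into a telescoping sum, bounds the terms by convexity or concavity according to the signs of the coordinates, and then applies the asynchronous stochastic approximation theorem of Tsitsiklis (1994).

In this paper, we show that neither the global estimate nor that theorem is needed, and the reason answers the second question. Under Funai's bound, the equilibrium action has the highest expected payoff *whatever the other adaptive players do*. Its assessment therefore eventually leads by a fixed margin. With such a lead the logit rule is almost flat, so the limiting error is at most a fraction of itself and must be zero. The complete proof occupies Appendices A and B. It uses only the dominance property, so it also covers games with a dominant strategy equilibrium, which were previously treated separately.

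Section 2 explains the idea in a 2×2 game. Section 3 states the general result and extends it to other behaviour of the committed players. Section 4, which the main proof does not use, treats convergence with positive probability. Section 5 discusses earlier work, and Section 6 concludes.

## 2 The simplest case: a symmetric 2×2 coordination game

This section is an informal preview of Proposition 1. Consider the game in Figure 1, where $A,B>0$.

Figure 1: A coordination game

| | $s$ | $t$ |
|---|---|---|
| $s$ | $A,A$ | $0,0$ |
| $t$ | $0,0$ | $B,B$ |

Suppose that an adaptive player's opponent is adaptive with probability $q$, and that committed players choose $s$ with probability $1-\varepsilon$. She then faces $s$ with probability at least $(1-q)(1-\varepsilon)$. So in every period the expected advantage of $s$ over $t$ is at least

$$(A+B)(1-q)(1-\varepsilon)-B.$$

If $q<A/(A+B)$, which is Funai's condition for this game, this number is positive for small $\varepsilon$. Assessments are averages of payoffs, so the assessment of $s$ eventually leads by some margin $g>0$ that does not depend on the precision $\sigma$.

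From then on, the slope of the logit rule is at most $\sigma e^{-\sigma g}$. An error in one player's assessment difference thus affects another player's expected payoff difference by at most $(A+B)\sigma e^{-\sigma g}$ times that error. For large $\sigma$ this factor is below one, and errors cannot persist.

## 3 Generalisation

### 3.1 Finite two-player normal form games

We use the model of Funai (2023, Section 3.1) in lighter notation. There are finitely many players, each of type 1 or type 2, and the types are the two roles in a finite normal form game. We write $S_i$ and $\pi_i$ for the action set and payoff function of player $i$'s type, and $-i$ for the opposite type. Payoffs extend linearly to mixed actions, and $\|\cdot\|$ is the maximum norm. Each player is adaptive or committed, and $\mathcal N_l$ is the set of adaptive players.

In each period $n\ge0$, one pair $\{i,j\}$ of opposite types is drawn with probability $p_{i,j}$, independently of the past. For $i\in\mathcal N_l$, assume that $p_i:=\sum_jp_{i,j}>0$, and let

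$$q_{i,j}:=\frac{p_{i,j}}{p_i},\qquad q_i:=\sum_{j\in\mathcal N_l}q_{i,j},\qquad p_{\max}:=\max_{i\in\mathcal N_l}q_i .$$

Thus $q_i$ is the probability that $i$'s opponent is adaptive, given that $i$ plays.

An adaptive player holds assessments $Q_{n,i}=(Q_{n,i,s})_{s\in S_i}$, with $Q_0$ bounded. She uses the mixed action $x_{n,i}=f(Q_{n,i})$, where $f$ is the logit rule with precision $\sigma>0$:

$$f_s(z):=\frac{e^{\sigma z_s}}{\sum_u e^{\sigma z_u}} .$$

Each committed player uses a fixed mixed action. Given the pair and the history $\mathcal F_n$ before period $n$, the two players choose independently.

If $i\in\mathcal N_l$ is drawn and her opponent chooses $t$, then

$$Q_{n+1,i,s}=Q_{n,i,s}+\lambda_{n,i}\big(\pi_i(s,t)-Q_{n,i,s}\big)\quad\text{for every }s\in S_i. \tag{1}$$

Otherwise her assessments do not change. The weights $\lambda_{n,i}\in[0,1]$ may be random and may differ across players. They are $\mathcal F_n$-measurable, as the original proof implicitly requires, and they satisfy

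$$\sum_n\lambda_{n,i}=\infty,\qquad\sum_n\lambda_{n,i}^2<\infty\qquad\text{almost surely.} \tag{2}$$

Let $\bar x_{-i}$ be the distribution of the action of $i$'s opponent, given that this opponent is committed (it is irrelevant if $q_i=1$). Given $\mathcal F_n$ and that $i$ is drawn, her opponent's action has distribution $y_i(x_n)$, where

$$y_i(x):=\sum_{j\in\mathcal N_l}q_{i,j}\,x_j+(1-q_i)\,\bar x_{-i} \tag{3}$$

and the sum runs over the opposite type.

Next, fix a strict Nash equilibrium $s^*$ and a family of LQREs $x^*_\sigma$ that tends to $s^*$ as $\sigma\to\infty$. Being an LQRE means that $x^*_{\sigma,i}=f\big(\pi_i(\cdot,x^*_{\sigma,-i})\big)$ for both types. (Such a family always exists; see Section 4.) We say that *committed players follow $x^*_\sigma$* if $\bar x_{-i}=x^*_{\sigma,-i}$ for every $i\in\mathcal N_l$. This restricts only their average behaviour.

Let $d_i(s,y):=\pi_i(s,y)-\pi_i(s_i^*,y)$ be the gain from deviating to $s$ against $y$. Set

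$$\delta:=\min_{i,\;s\ne s_i^*}|d_i(s,s^*_{-i})|,\qquad b:=\max_{i,s,t}|d_i(s,t)-d_i(s,s^*_{-i})|,\qquad \mathcal M:=\max_i(|S_i|-1).$$

We assume $\mathcal M\ge1$, since otherwise nobody has a choice. The hypothesis of Funai's theorem is

$$p_{\max}\,\mathcal M\,b<\delta. \tag{4}$$

We need only the following condition:

$$q_i\,d_i(s,t)+(1-q_i)\,d_i(s,s^*_{-i})<0\quad\text{for all } i\in\mathcal N_l,\ s\ne s_i^*,\ t\in S_{-i}. \tag{5}$$

Condition (4) implies (5), because the left-hand side of (5) equals

$$d_i(s,s^*_{-i})+q_i\big(d_i(s,t)-d_i(s,s^*_{-i})\big)\le-\delta+p_{\max}\,b .$$

The proof uses two elementary facts. The first is that a running average is asymptotically no more extreme than its inputs.

**Lemma 1.** *Suppose that real sequences satisfy $X_{n+1}=(1-\alpha_n)X_n+\alpha_nu_n+\xi_n$, where $\alpha_n\in[0,1]$, $\sum_n\alpha_n=\infty$ and $\sum_n\xi_n$ converges. Then*

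*(i) $\limsup_n X_n\le\limsup_n u_n$;*

*(ii) $\limsup_n|X_n-c|\le\limsup_n|u_n-c|$ for every $c\in\mathbb R$.*

*Proof.* See Appendix A. □

The second is that the logit rule is flat where one action has a clear lead. For $g>0$, let

$$H_i:=\{z\in\mathbb R^{S_i}: z_t\le z_{s_i^*}-g\ \text{ for all } t\ne s_i^*\}.$$

**Lemma 2.** *For $z,z'\in H_i$ and $t\ne s_i^*$,*

$$f_t(z)\le e^{-\sigma g}\qquad\text{and}\qquad|f_t(z)-f_t(z')|\le2\sigma e^{-\sigma g}\,\|z-z'\|.$$

*Proof.* See Appendix A. □

We can now state the main result. Under (4), it is Proposition 4 of Funai (2023).

**Proposition 1.** *In the model above, suppose that committed players follow $x^*_\sigma$ and that (4), or more generally (5), holds. Then there exists $\bar\sigma$ such that, for every $\sigma>\bar\sigma$, almost surely $x_{n,i}\to x^*_{\sigma,i}$ for all $i\in\mathcal N_l$.*

*Proof.* See Appendix B. □

Condition (5) says that $s_i^*$ is the unique best response to every mixed action that puts probability at least $1-q_i$ on $s^*_{-i}$. In the game of Figure 1, with $s^*=(s,s)$, it reads $p_{\max}<A/(A+B)$. If the equilibrium actions are strictly dominant, it holds for all matching probabilities, so Propositions 2 and 5 of Funai (2023) are special cases.

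Condition (5) can be much weaker than (4). Consider the pure coordination game with $m\ge2$ actions, in which both players receive 1 if their actions match and 0 otherwise. Here $\delta=1$, $b=2$ and $\mathcal M=m-1$. Condition (4) requires $p_{\max}<1/(2m-2)$, whereas (5) requires only $p_{\max}<1/2$.

### 3.2 When committed players follow other mixed actions

Now let each $\bar x_{-i}$ be arbitrary. It may depend on $\sigma$, provided that it has a limit $\bar x^\infty_{-i}$ as $\sigma\to\infty$. Following Funai (2023, Section 3.2), average the committed players into the payoffs:

$$\pi_i'(s,t):=q_i\,\pi_i(s,t)+(1-q_i)\,\pi_i(s,\bar x^\infty_{-i}).$$

In the setting of Section 3.1, condition (5) says exactly that $s_i^*$ is strictly dominant under $\pi_i'$. In the rest of the paper, $s^*$ may be any action profile, and $d_i$, $b$ and $H_i$ are defined relative to it.

Call a profile $x^*=(x_i^*)_{i\in\mathcal N_l}$ a *rest point* if $x_i^*=f\big(\pi_i(\cdot,y_i(x^*))\big)$ for all $i\in\mathcal N_l$. When $\bar x_{-i}$ does not depend on $\sigma$, the rest points are the LQREs of the game in which each adaptive player receives $\pi_i'$ against a randomly matched adaptive opponent.

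**Proposition 2.** *Assume (1) and (2), and suppose that $s_i^*$ is strictly dominant under $\pi_i'$ for every $i\in\mathcal N_l$. Then for all sufficiently large $\sigma$ there is a unique rest point, and $x_n$ converges to it almost surely. This rest point tends to $s^*$ as $\sigma\to\infty$.*

*Proof.* See Appendix C. □

This contains Proposition 7 of Funai (2023), whose hypothesis implies strict dominance under $\pi'$ by the calculation that led from (4) to (5).

## 4 Convergence with positive probability to strict equilibria

The same lemmas apply when foregone payoffs are discounted or unobserved, as in Funai (2023, Section 4). Keep the setting of Section 3.2, but replace (1) by the following rule. If $i$ is drawn and chooses $u$ while her opponent chooses $t$, then

$$Q_{n+1,i,s}=Q_{n,i,s}+\lambda_{n,i}\,\gamma_i(s,u)\big(\pi_i(s,t)-Q_{n,i,s}\big)\quad\text{for every }s\in S_i, \tag{6}$$

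where $\gamma_i(s,u)\in[0,1]$ and $\gamma_i(s,s)=1$. Rule (1) is the case $\gamma_i\equiv1$.

**Proposition 3.** *Assume (6), with deterministic weights satisfying (2). Suppose that $\pi_i'(s_i^*,s^*_{-i})>\pi_i'(s,s^*_{-i})$ for all $i\in\mathcal N_l$ and $s\ne s_i^*$. Then for all sufficiently large $\sigma$ there is a rest point to which $x_n$ converges with positive probability. These rest points can be chosen to tend to $s^*$ as $\sigma\to\infty$.*

*Proof.* See Appendix D. □

For deterministic weights, this recovers Propositions 9 and 10 of Funai (2023). With one adaptive player of each type and no committed players, rest points are LQREs of the original game. So the proposition also supplies the family $x^*_\sigma$ of Section 3.1.

Lastly, return to the pure coordination game, with committed players following $x^*_\sigma$ and deterministic weights. If every $q_i$ exceeds $1/2$, then every profile $(t,t)$ is a strict equilibrium under $\pi'$. At high precision, adaptive players therefore settle on a different convention with positive probability. The threshold $1/2$ given by (5) cannot be raised in this game, for any number of actions.

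## 5 Literature review

The closest work is Funai (2023). The model, the main theorem, the use of assessment differences and the auxiliary payoff $\pi'$ all come from that paper. For games with a strictly dominant action, its Lemma 1 and Proposition 5 also use the order of argument that we follow: first establish a lead in the assessments, then bound the derivatives of the logit rule. What we add is the observation that the hypothesis of the general theorem already yields such a lead. We also replace the telescoping estimates by one directional derivative, and the appeal to stochastic approximation theory by Lemma 1.

Lemma 1 is a standard kind of fact, and absorbing the noise into a tail sum is a familiar device; see Kushner and Clark (1978) for the general theory. Our inequality for the limiting error is a short form, for bounded iterates and no delays, of the maximum-norm contraction argument of Tsitsiklis (1994).

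Cianfanelli and Como (2023, Lemma 3 and Theorem 1) use the vanishing derivative of the logit rule near a strict equilibrium to prove existence and local stability of nearby logit equilibria in population games. Lemma 2 is a quantitative form of that property. Wang (2026) obtains global contraction of logit systems under an upper bound on the precision, whereas our results concern high precision.

Condition (5) is the strict form of p-dominance (Morris, Rob and Shin, 1995), at level $1-q_i$ for player $i$. Sandholm (2001) and Oyama, Sandholm and Tercieux (2015) use p-dominance to obtain almost global convergence under sampling dynamics. Sandholm (2012) studies committed agents under imitative dynamics.

Convergence with positive probability to an attainable attractor is a classical result; see Benaïm (1999) and Benaïm and Hirsch (1999). Appendix D obtains the case needed here by the standard device of modifying a process outside a neighbourhood.

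## 6 Conclusion

Funai's bound on the matching probabilities makes the convention strictly dominant in the game that adaptive players effectively face. With foregone payoff information and high precision, this dominance is enough for almost sure convergence: averaging produces a lead, and the flatness of the logit rule removes the remaining error. The resulting threshold cannot be raised in pure coordination games. We do not claim that condition (5) is necessary in general.

## Appendix A Proofs of Lemmas 1 and 2

*Lemma 1.* Let $R_n:=\sum_{m\ge n}\xi_m$, which tends to 0, and let $Y_n:=X_n+R_n$. Then

$$Y_{n+1}=(1-\alpha_n)Y_n+\alpha_n(u_n+R_n).$$

Take any $a>\limsup_n u_n$. From some period $N$ on we have $u_n+R_n\le a$, and hence

$$Y_n-a\le(Y_N-a)\prod_{m=N}^{n-1}(1-\alpha_m).$$

The product tends to 0 because $\sum_m\alpha_m=\infty$. Thus $\limsup_n X_n\le a$, which proves (i). Applying (i) to $X_n-c$ and to $c-X_n$ gives (ii). □

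*Lemma 2.* On $H_i$ we have $f_t(z)\le e^{\sigma(z_t-z_{s_i^*})}\le e^{-\sigma g}$. The derivative of $f_t$ at $z$ in direction $v$ is

$$\sigma f_t(z)\Big(v_t-\sum_uf_u(z)v_u\Big),$$

whose absolute value on $H_i$ is at most $2\sigma e^{-\sigma g}\|v\|$. Since $H_i$ is convex, the mean value theorem gives the second bound. □

## Appendix B Proof of Proposition 1

We use one outside result: a square-integrable martingale with increments $\xi_n$ converges almost surely on the event $\{\sum_n\mathbb E[\xi_n^2\mid\mathcal F_n]<\infty\}$ (Williams, 1991, Section 12.13).

Since (4) implies (5), assume (5). By (3), for every profile $x$,

$$d_i(s,y_i(x))\le q_i\max_td_i(s,t)+(1-q_i)\,d_i(s,\bar x_{-i}).$$

As $\sigma\to\infty$ we have $\bar x_{-i}\to s^*_{-i}$, so for $s\ne s_i^*$ the right-hand side has a negative limit by (5). Hence there are $g>0$ and $\bar\sigma$ such that, for every $\sigma>\bar\sigma$,

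$$d_i(s,y_i(x))\le-2g\qquad\text{for all }x,\ i\in\mathcal N_l,\ s\ne s_i^*, \tag{7}$$

and $\kappa:=2\mathcal Mb\,\sigma e^{-\sigma g}<1$. Fix such a $\sigma$. Let $x^*$ assign to each adaptive player her type's component of $x^*_\sigma$, and put

$$D_{n,i,s}:=Q_{n,i,s}-Q_{n,i,s_i^*},\qquad D^*_{i,s}:=d_i(s,y_i(x^*)).$$

The logit rule depends only on differences, so $x_{n,i}=f(D_{n,i})$. Likewise $x_i^*=f(D_i^*)$, because $y_i(x^*)=x^*_{\sigma,-i}$ and $x^*_\sigma$ is an LQRE. It suffices to show that $D_n\to D^*$ almost surely.

**Step 1: the differences are running averages.** Taking conditional expectations in (1) gives

$$D_{n+1,i,s}=(1-p_i\lambda_{n,i})\,D_{n,i,s}+p_i\lambda_{n,i}\,d_i(s,y_i(x_n))+\xi_{n,i,s}, \tag{8}$$

where $\mathbb E[\xi_{n,i,s}\mid\mathcal F_n]=0$. Each assessment is a convex combination of its initial value and payoffs. So $D_n$ is bounded, and $|\xi_{n,i,s}|\le C\lambda_{n,i}$ for a constant $C$. By (2) and the martingale theorem, almost surely every series $\sum_n\xi_{n,i,s}$ converges and every series $\sum_np_i\lambda_{n,i}$ diverges. Fix such a sample path. On it, Lemma 1 applies to (8).

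**Step 2: the equilibrium action takes the lead.** By (7) and Lemma 1(i), $\limsup_nD_{n,i,s}\le-2g$ for $s\ne s_i^*$. By (7), also $D^*_{i,s}\le-2g$. Hence, for all large $n$ and all $i\in\mathcal N_l$, both $D_{n,i}$ and $D_i^*$ lie in $H_i$.

**Step 3: the error vanishes.** The coordinates of $x_{n,j}-x_j^*$ sum to zero, so

$$d_i(s,y_i(x_n))-D^*_{i,s}=\sum_{j\in\mathcal N_l}q_{i,j}\sum_{t\ne s^*_{-i}}\big(d_i(s,t)-d_i(s,s^*_{-i})\big)\big(f_t(D_{n,j})-f_t(D_j^*)\big).$$

By Step 2 and Lemma 2, for large $n$ this has absolute value at most $\kappa\|D_n-D^*\|$. Let $L:=\limsup_n\|D_n-D^*\|$, which is finite. Applying Lemma 1(ii) to each of the finitely many coordinates gives $L\le\kappa L$. Since $\kappa<1$, we have $L=0$. □

## Appendix C Proof of Proposition 2

A rest point $x^*$ exists by Brouwer's fixed point theorem. Strict dominance under $\pi'$ gives (7) for some $g>0$ and all large $\sigma$, as in Appendix B. The remainder of that proof uses only (7), $\kappa<1$ and the identity $x_i^*=f(D_i^*)$, which is the definition of a rest point. Thus $x_n\to x^*$ almost surely. This holds for every rest point, so the rest point is unique. Finally, $D_i^*\in H_i$, so Lemma 2 gives $x^*_{i,t}\le e^{-\sigma g}$ for $t\ne s_i^*$. □

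## Appendix D Proof of Proposition 3

**Step 1: a truncated choice rule.** Let $v_{i,s}:=\pi_i(s,y_i(s^*))$, which tends to $\pi_i'(s,s^*_{-i})$ as $\sigma\to\infty$. Choose $g>0$ such that $v_{i,s}\le v_{i,s_i^*}-3g$ for all $i\in\mathcal N_l$, all $s\ne s_i^*$ and all large $\sigma$. On the box $\mathcal B:=\{Q:\|Q-v\|\le g\}$, each $Q_i$ lies in $H_i$.

Let $\Pi$ be coordinatewise truncation to $\mathcal B$, which does not increase distances. Define

$$\tilde x_i(Q):=f\big((\Pi Q)_i\big),\qquad F_{i,s}(Q):=\pi_i\big(s,y_i(\tilde x(Q))\big),$$

and let $K:=\max_{i,s,t}|\pi_i(s,t)-\pi_i(s,s^*_{-i})|$. Expanding as in Step 3 of Appendix B and using Lemma 2, we obtain, for all $Q$ and $Q'$,

$$\|F(Q)-v\|\le\mathcal MKe^{-\sigma g},\qquad\|F(Q)-F(Q')\|\le\kappa'\|Q-Q'\|,$$

where $\kappa':=2\mathcal MK\sigma e^{-\sigma g}$. Take $\sigma$ large enough that $\mathcal MKe^{-\sigma g}<g$ and $\kappa'<1$. By the contraction principle, $F$ has a fixed point $Q^*$, and it lies in the interior of $\mathcal B$. Hence $x_i^*:=f(Q_i^*)$ defines a rest point, with $x^*_{i,t}\le e^{-\sigma g}$ for $t\ne s_i^*$.

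**Step 2: the modified process converges.** Consider the process in which adaptive players choose according to $\tilde x(Q_n)$. A player's action is conditionally independent of her opponent's, so (6) gives

$$Q_{n+1,i,s}=(1-\alpha_{n,i,s})\,Q_{n,i,s}+\alpha_{n,i,s}\,F_{i,s}(Q_n)+\xi_{n,i,s},$$

where

$$\alpha_{n,i,s}:=p_i\lambda_{n,i}\sum_u\gamma_i(s,u)\,\tilde x_{i,u}(Q_n)\in[0,1].$$

As before, $Q_n$ is bounded and the $\xi_{n,i,s}$ are martingale increments bounded by a constant times $\lambda_{n,i}$. Logit probabilities are bounded away from zero on $\mathcal B$ and $\gamma_i(s,s)=1$, so $\sum_n\alpha_{n,i,s}=\infty$. For $L:=\limsup_n\|Q_n-Q^*\|$, Lemma 1(ii) gives $L\le\kappa'L$ almost surely. So the modified process converges to $Q^*$ almost surely.

**Step 3: return to the original process.** Condition on $Q_0$. Almost surely the modified process eventually stays in $\mathcal B$, and there are only countably many finite histories of matches and actions. Hence some history $h$, of length $N$ say, has positive probability and is followed with positive conditional probability by the event

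$$E:=\{Q_n\in\mathcal B\text{ for all }n\ge N,\ \text{and } Q_n\to Q^*\}.$$

The history $h$ also has positive probability under the original process, because the logit rule has full support and all other probabilities are unchanged. After $h$, the two processes have the same state, and they have the same transition probabilities for as long as $Q_n\in\mathcal B$. So $E$ has the same conditional probability given $h$ under both. On $E$ we have $x_n\to x^*$. □
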